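# The Cost of Optimal Control Variates for Quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

*Abstract.* The best control variate coefficient for a randomized quasi-Monte Carlo rule differs from the Monte Carlo coefficient, and a standard way to estimate it is to replicate the whole rule. We show that scrambled nets do not need replication. We count only evaluations of the integrand and treat the controls as known functions. Take a scrambled $(t,m,s)$ net of $n$ points, with $t$, $s$ and the base $b$ fixed, and any $J$ square integrable controls. For $0<\varepsilon\le1$, we use $O(J(\log n)^{s-1}/\varepsilon)$ extra evaluations to get an exactly unbiased estimate whose variance is at most $1+\varepsilon$ times that for the best coefficient. This holds for every square integrable integrand. For $t=0$ and $b\ge s\ge2$ we reduce the count to $O(J(\log n/\log\log n)^{s-1}/\varepsilon)$. No method of finding the coefficient has a smaller worst case order when $(\log n)^{s-1}\le J\le n^{1-\delta}$ and $\varepsilon\ge1/\log n$. In contrast, matching the best control variate variance of a randomly shifted lattice or a digitally shifted net takes at least $Jn$ evaluations in the worst case.

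*Key words and phrases:* Active regression, gain coefficients, lattice rules, oracle inequality, scrambled nets, variance reduction.

## 1. INTRODUCTION

The quantity to be computed is the integral $I=I(f)=\int f(x)\,dx$ of a square integrable function over $[0,1)^s$. A randomized quasi-Monte Carlo (RQMC) rule estimates it by

$$\hat I(f)=\frac1n\sum_{i=1}^n f(X_i),\tag{1}$$

using dependent points that are each uniform on the cube. Write $Q(f,g)=\mathrm{Cov}(\hat I(f),\hat I(g))$ and $Q(f)=Q(f,f)$. Given square integrable control variates $h=(h_1,\dots,h_J)^T$ with known integrals $\theta$, the estimate $\hat I_\beta=\hat I(f-\beta^Th)+\beta^T\theta$ is unbiased. Its smallest possible variance is

$$\sigma^2_{\mathrm{opt}}(f)=\min_\beta Q(f-\beta^Th).\tag{2}$$

Hickernell, Lemieux and Owen (2005) pointed out that the minimizer $\beta_{\mathrm{rqmc}}$ is generally not the Monte Carlo regression coefficient. It changes with $n$, and it depends only on the part of $f$ that the rule fails to integrate exactly. They proposed regressing across $R>J+1$ independent replicates of a smaller rule, or across blocks of one rule, and they left the choice of $R$ open.

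Both proposals have a price. For smooth $f$ a scrambled net has variance of order $n^{-3}$, apart from logarithms, so splitting the budget into $R$ replicates multiplies the variance by roughly $R^2$. L'Ecuyer (2005) observed that a small $R$ gives a noisy coefficient and a biased estimate, and that blocks may aim at the wrong coefficient.

The underlying question is how many values of $f$ it takes to learn $\beta_{\mathrm{rqmc}}$. Call an estimate $\hat\beta$ *$\varepsilon$-optimal* if

$$E\,Q(f-\hat\beta^Th)\le(1+\varepsilon)\,\sigma^2_{\mathrm{opt}}(f)\quad\text{for every }f\in L^2.\tag{3}$$

If the $X_i$ are independent of $\hat\beta$, then conditioning on $\hat\beta$ shows that $\hat I_{\hat\beta}$ is exactly unbiased and that its variance is the left side of (3). The requirement is a strict one. The integrand may be rough or heavy tailed, and the part that the rule integrates exactly may be arbitrarily large. Throughout, we count only evaluations of $f$. Calculations that involve only the controls are free.

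Our main result is that for a scrambled $(t,m,s)$ net, with $b$, $t$ and $s$ fixed, (3) can be attained with $O(J(\log n)^{s-1}/\varepsilon)$ evaluations. Thus one may take $R=1$. A net can use as many as $o(n/(\log n)^{s-1})$ arbitrary controls with asymptotically optimal variance, no bias and a vanishing relative increase in cost. Table 1 lists this result together with a refinement, a lower bound and the very different answer for shifted rules.

TABLE 1
*Order of the number of evaluations for an $\varepsilon$-optimal coefficient, in the worst case over $J$ controls*

| Rule | Sufficient | Necessary |
|---|---|---|
| Scrambled $(t,m,s)$ net | $J(\log n)^{s-1}/\varepsilon$ | $J(\log n/\log\log n)^{s-1}/\varepsilon$ |
| Scrambled $(0,m,s)$ net, $b\ge s$ | $J(\log n/\log\log n)^{s-1}/\varepsilon$ | $J(\log n/\log\log n)^{s-1}/\varepsilon$ |
| Shifted lattice or digitally shifted net | $Jn/\varepsilon$ | $Jn$ |

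NOTE. Here $b$, $t$ and $s\ge2$ are fixed and $0<\varepsilon\le1$. The first two lower bounds assume $\varepsilon\ge1/\log n$ and $(\log n)^{s-1}\le J\le n^{1-\delta}$ for a fixed $\delta>0$. Theorem 3 has a slightly weaker bound for smaller $J$.

There is other work on combining controls with quasi-Monte Carlo. Hickernell, Jiménez Rugama and Li (2018) fit the coefficient to discrete Fourier or Walsh coefficients of the sample. Oates and Girolami (2016) spend a fixed fraction of the budget on a kernel interpolant, and improve convergence rates under smoothness assumptions. We know of no earlier guarantee of the form (3) for scrambled nets at a cost below that of replication.

More is known for independent sampling. Portier and Segers (2019) and Migliorati and Nobile (2022) treat growing numbers of controls. There (3) becomes the problem of active least squares regression, for which Chen and Price (2019) and Chkifa and Dolbeault (2024) show that $O(J/\varepsilon)$ values suffice. Those results require the target norm to be a mean square of the observed quantities. The mean square of our inexpensive observations can exceed $Q$ by a factor that grows with $n$, so least squares would aim at the wrong coefficient.

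Section 2 reviews scrambled nets. Section 3 reduces (3) to the estimation of covariances. Section 4 estimates those covariances by replicating a few points at a time. Section 5 reduces the cost when $t=0$, and Section 6 proves the lower bound. Section 7 treats shifted rules, and Section 8 has conclusions.

### 1.1 Notation

A point of the cube is $x=(x^1,\dots,x^s)$. For $v\subseteq\{1,\dots,s\}$, the point $y^v{:}x^{-v}$ takes its coordinates in $v$ from $y$ and the others from $x$. The vector $e_v$ has ones in $v$ and zeros elsewhere.

A *level* is a vector $k$ of $s$ nonnegative integers. We put $|k|=\sum_jk_j$, $u(k)=\{j:k_j>0\}$ and $k^-=k-e_{u(k)}$. Inequalities between levels are componentwise. The Euclidean norm is $\|\cdot\|$, and $Q(h,f)$ is the vector with components $Q(h_j,f)$.

A *linear rule* of size $N$ is a map $f\mapsto\sum_i c_if(Z_i)$ with at most $N$ terms. The nodes $Z_i$ and the scalar or vector weights $c_i$ are random, with a joint law that does not depend on $f$. In our constructions the nodes almost surely avoid any given null set, so the rules are well defined on $L^2$.

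## 2. SCRAMBLED NETS

A box of level $k$ in base $b$ is a product of intervals $[i_jb^{-k_j},(i_j+1)b^{-k_j})$. A $(t,m,s)$ net has $n=b^m$ points, with exactly $b^t$ in every box whose level satisfies $|k|=m-t$. Let $\mathcal G$ be the linear span of the indicators of those boxes.

The scrambling of Owen (1995) applies a uniform random permutation to each base $b$ digit. There is an independent permutation for every coordinate and every string of preceding digits. A net remains a net with probability 1, so $Q(g)=0$ for $g\in\mathcal G$. In a prime base, the linear scrambling of Matoušek (1998) with a digital shift has the same $Q$. Our results therefore also hold when the rule (1) is randomized in that way.

Let $\Pi_{j,k}$ average a function in $x^j$ over the $b$-ary interval of length $b^{-k}$ that contains $x^j$, and put $\Pi_{j,-1}=0$. Every $f\in L^2$ is the orthogonal sum of its components

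$$f_l=\prod_{j=1}^s(\Pi_{j,l_j}-\Pi_{j,l_j-1})f.$$

For any $n$ scrambled points, the variance formula of Owen (1997a) gives

$$Q(f,g)=\frac1n\sum_{l\ne0}\Gamma_l\int f_l\,g_l\,dx.\tag{4}$$

The gain coefficients are nonnegative. With $u=u(l)$, they are

$$\Gamma_l=\frac1{n(b-1)^{|u|}}\sum_{v\subseteq u}(-1)^{|v|}b^{|u|-|v|}\,\mathcal N(l-e_v),\tag{5}$$

where $\mathcal N(k)$ counts the ordered pairs $(i,i')$, including $i=i'$, whose points share a box of level $k$. For a net, $\Gamma_l=0$ when $0<|l|\le m-t$.

For a level $a$, define

$$P_af=\sum_{l\ge a}f_l=\prod_{j\in u(a)}(1-\Pi_{j,a_j-1})f.$$

Three facts follow directly from the definitions.

- **(F1)** The difference $f-P_af$ is a finite sum of functions, each of which depends on some $x^j$ with $j\in u(a)$ only through its first $a_j-1$ digits.
- **(F2)** For $j\in u(a)$, the function $P_af$ integrates to zero in $x^j$ over each $b$-ary interval of length $b^{1-a_j}$.
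- **(F3)** If $\mathcal B$ is a box of level $a^-$ and $l\ge a$, then $\mathbb 1_{\mathcal B}f_l$ has no component at any level other than $l$.

## 3. FROM COVARIANCES TO COEFFICIENTS

This section applies to any RQMC rule. If the $h_j$ are orthonormal for $Q$, then $\beta_{\mathrm{rqmc}}=Q(h,f)$.

DEFINITION 1. Let $h$ consist of $J\ge1$ functions that are orthonormal for $Q$. A *probe* for $h$, with size $c$ and noise $K\ge1$, is a linear rule $Y$ of size $c$ such that

$$E\,Y(f)=Q(h,f)\quad\text{and}\quad E\|Y(f)\|^2\le KJ\,Q(f)\qquad\text{for all }f\in L^2.$$

Averaging probes does not give (3). The mean square error of the average is controlled by $Q(f)$, which may be arbitrarily large compared with $\sigma^2_{\mathrm{opt}}(f)$. However, we can see exactly what error the average makes on the controls themselves. We undo that error in the directions where it is small. The remaining directions are few, and we treat them as a new and smaller set of controls. Repeated sampling of a residual is a familiar device (e.g., Krieg, 2019). Here the shrinking set of controls makes the process terminate.

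LEMMA 1. *Let $V$ be a finite-dimensional subspace of $L^2$. Suppose that every $Q$-orthonormal vector of functions from $V$ has a probe with size $c$ and noise $K$. Then for any $J$ controls in $V$ and $0<\varepsilon\le1$, there is an $\varepsilon$-optimal linear rule of size at most $256\,cKJ/\varepsilon$.*

PROOF. We use induction on $J$, the case $J=0$ being trivial. Subtracting a function of zero variance does not change $Q$. We may therefore discard such directions and assume that $h$ is orthonormal for $Q$.

Put $\eta=\varepsilon/64$ and let $S$ be the average of $\lceil KJ/\eta\rceil$ independent probes. Its size is at most $128\,cKJ/\varepsilon$, and

$$E\|S(f)-Q(h,f)\|^2\le\eta\,Q(f).\tag{6}$$

Define the $J\times J$ matrix $\Delta$ by $S(\gamma^Th)=\gamma-\Delta\gamma$. Applying (6) to each $h_j$ shows that its Frobenius norm satisfies $E\|\Delta\|_F^2\le\eta J$. From now on we condition on the event $\|\Delta\|_F^2\le2\eta J$. This event has probability at least $1/2$, and checking it requires no values of $f$.

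Split the singular value decomposition as $\Delta=\Delta_0+\Delta_1$, with the singular values above $1/2$ placed in $\Delta_1$. Then $\Delta_1$ has rank at most $8\eta J\le J/8$, and $T=(\mathrm{Id}-\Delta_0)^{-1}$ has operator norm at most 2.

Write $f=\beta^Th+g$ with $Q(h,g)=0$, so that $Q(g)=\sigma^2_{\mathrm{opt}}(f)$. Then $TS(f)=\beta-T\Delta_1\beta+TS(g)$, and the residual is

$$\tilde f=f-(TS(f))^Th=g-(TS(g))^Th+(T\Delta_1\beta)^Th.$$

The last term lies in $U=\{(T\Delta_1\gamma)^Th:\gamma\in\mathbb R^J\}$. This subspace of $V$ does not depend on $f$, and its dimension is at most $J/8$. Moreover,

$$\min_{\psi\in U}Q(\tilde f-\psi)\le Q(g)+\|TS(g)\|^2.$$

By (6) and the conditioning, $E\|TS(g)\|^2\le4\cdot2\eta\,Q(g)=\varepsilon Q(g)/8$.

Given $S$, apply the induction hypothesis to $\tilde f$, with a basis of $U$ as controls and with accuracy $\varepsilon/4$. Each value of $\tilde f$ costs one value of $f$. Adding the two fitted functions gives a linear rule $\hat\beta$ with

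$$E\,Q(f-\hat\beta^Th)\le(1+\varepsilon/4)(1+\varepsilon/8)\,Q(g)\le(1+\varepsilon)\,Q(g).$$

Its size is at most $128\,cKJ/\varepsilon+256\,cK(J/8)(4/\varepsilon)=256\,cKJ/\varepsilon$. □

One way to build probes is importance sampling, of the kind used in weighted least squares (Cohen and Migliorati, 2017).

LEMMA 2. *Let $h$ be orthonormal for $Q$, and let $\mu$ be a finite measure. For each $\omega$, let $\ell_\omega(f)$ be a linear combination of at most $c$ values of $f$, and let $z_\omega\in\mathbb R^J$. Suppose that for some $K\ge1$ and all $f\in L^2$,*

$$\int z_\omega\ell_\omega(f)\,d\mu=Q(h,f),\qquad\int\|z_\omega\|^2d\mu=J,\qquad\int\ell_\omega(f)^2d\mu\le KQ(f).\tag{7}$$

*Then $h$ has a probe with size $c$ and noise $K$.*

PROOF. Draw $\omega$ from $\|z_\omega\|^2d\mu/J$ and put $Y(f)=Jz_\omega\ell_\omega(f)/\|z_\omega\|^2$. Its mean is $Q(h,f)$, and $E\|Y(f)\|^2\le J\int\ell_\omega(f)^2d\mu$. □

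## 4. LOCAL REPLICATION

Instead of replicating the entire net, we replicate the scrambling of the few points in one small box. We then take a mixed difference, which removes the coarse part of $f$. Liu and Owen (2006) used such differences of independent points to estimate sums of ANOVA variances. Taking the points from the net reproduces its gain coefficients exactly, including any that vanish.

The theorem has a parameter $d$ that allows for controls of low order. The choice $d=s$ covers every net and every set of controls.

THEOREM 1. *Let $1\le d\le s$. Consider a scrambled set of $n=b^m$ points in $[0,1)^s$ whose projection on any $d$ coordinates is a $(t,m,d)$ net. Let each of the $J$ controls be a sum of square integrable functions of at most $d$ variables. For $0<\varepsilon\le1$ there is an $\varepsilon$-optimal linear rule $\hat\beta$ of size at most*

$$2^{d+8}\,b^{t+d-1}\,K\,\frac J\varepsilon,\qquad\text{where }K=\sum_{r=1}^d\binom sr\binom{m-t}{r-1}.\tag{8}$$

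*For $d=s$ we have $K=\binom{m-t+s}{s-1}$.*

PROOF. By Lemma 1 it suffices to construct a probe for an orthonormal $h$ of the stated form.

The only levels that contribute to $Q(h,f)$ have $|u(l)|\le d$ and $|l|>m-t$. Assign to each such level an *anchor* $a\le l$ with $|a|=m-t+1$. Anchors have at most $d$ nonzero entries, so there are at most $K$ of them. Let $h^{(a)}$ be the sum of the $h_l$ over the levels assigned to $a$.

Fix an anchor $a$, put $u=u(a)$ and let $\mathcal B$ be a box of level $a^-$. Take two scramblings $X$ and $X'$ of the point set. In each coordinate $j\in u$ they share the permutations for the first $a_j-1$ digits. All their other permutations are independent. For $v\subseteq u$, let $\hat I^{v}$ be the average over the points $X_i'^{\,v}{:}X_i^{-v}$. Each $\hat I^v$ has the same law as $\hat I$. Define

$$\ell_{a,\mathcal B}(f)=2^{-|u|/2}\sum_{v\subseteq u}(-1)^{|v|}\hat I^{v}(\mathbb 1_{\mathcal B}f).\tag{9}$$

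Because $|a^-|=m-t+1-|u|$, the box holds $b^{t+|u|-1}$ points, and their indices $i$ are the same for every $v$. Thus (9) uses at most $c=2^db^{t+d-1}$ values of $f$.

The functions in (F1) cancel in pairs in (9), so we may replace $f$ there by $P_af$. By (F2), the resulting terms have mean zero.

We next show that terms with $v\ne v'$ are uncorrelated, even for two different integrands. Suppose that $j\in v\setminus v'$. Condition on all permutations except those that $X'$ uses for digits $a_j,a_j+1,\dots$ of coordinate $j$. This fixes the term for $v'$. Each $X_i'^{\,j}$ is still uniform on its interval of length $b^{1-a_j}$, so by (F2) the term for $v$ has conditional mean zero.

It follows that $E[\ell_{a,\mathcal B}(f)\ell_{a,\mathcal B}(g)]=Q(\mathbb 1_{\mathcal B}P_af,\mathbb 1_{\mathcal B}P_ag)$. Summing over boxes, (F3) and (4) give

$$\sum_{\mathcal B}E[\ell_{a,\mathcal B}(f)\,\ell_{a,\mathcal B}(g)]=Q(P_af,P_ag).\tag{10}$$

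Now let $\omega=(a,\mathcal B,X,X')$. Let $\mu$ be counting measure on the pairs $(a,\mathcal B)$ combined with the law of the scramblings, and put $z_\omega=\ell_{a,\mathcal B}(h^{(a)})$. By (10) and (4), the three integrals in (7) are

$$\sum_aQ(h^{(a)},f)=Q(h,f),\qquad\sum_{j,a}Q(h_j^{(a)})=J,\qquad\sum_aQ(P_af)\le KQ(f).$$

Lemmas 2 and 1 now give (8). The value of $K$ for $d=s$ follows from Vandermonde's identity. □

The integrand in Theorem 1 may depend on all $s$ variables in any way. For fixed $d$, $b$ and $t$, the count (8) is polynomial in $s$. For additive controls it is at most $512\,b^tsJ/\varepsilon$, whatever $n$ may be.

COROLLARY 1. *Fix $b$, $t$ and $s$. For each $n=b^m$ take a scrambled $(t,m,s)$ net and any $J_n\ge1$ controls, where $J_n=o(n/(\log n)^{s-1})$. There are unbiased linear integration rules of size $n+o(n)$ whose variance is at most $(1+o(1))\,\sigma^2_{\mathrm{opt}}(f)$, uniformly over $f\in L^2$ and over the controls.*

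PROOF. Use $\hat I_{\hat\beta}$ with $d=s$ and $\varepsilon=(J_n(\log n)^{s-1}/n)^{1/2}$. □

Only the logarithmic factor in the limit on $J_n$ could be improved, because exact integration of all combinations of $J$ indicators of disjoint sets requires $J$ evaluations.

As an illustration, take as controls the polynomials of degree below $\lfloor n^{1/s}/\log n\rfloor$ in each variable. The resulting rule is never worse than the plain net by more than a factor $1+o(1)$. If $f$ is analytic on a neighborhood of the closed cube, polynomial approximation converges geometrically. Since $Q(g)\le\int g^2dx$, the variance is then $O(\exp(-cn^{1/s}/\log n))$ for some $c>0$ that depends on $f$.

## 5. NETS WITH $t=0$

Each evaluation in Section 4 serves a single anchor. It can be made to serve many neighboring levels by working in a larger box and stratifying within it. The noise from stratified sampling does not follow the gain coefficients, so we need those to be bounded away from zero. That holds for the nets of Faure (1982), among others.

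THEOREM 2. *Let $b\ge s\ge2$ and $m\ge2$. For a scrambled $(0,m,s)$ net, any $J$ controls in $L^2$ and $0<\varepsilon\le1$, there is an $\varepsilon$-optimal linear rule of size at most*

$$C_{b,s}\,\frac J\varepsilon\left(\frac{\log n}{\log\log n}\right)^{s-1}.\tag{11}$$

PROOF. *Gain coefficients.* Here $\mathcal N(k)=nb^{\max(m-|k|,0)}$. For $|l|=m+p$ with $p\ge1$ and $r=|u(l)|$, equation (5) and summation by parts give

$$\Gamma_l=\Big(\frac b{b-1}\Big)^{r}\sum_{i=0}^r\binom ri(-1)^ib^{-\min(i,p)}=\Big(\frac b{b-1}\Big)^{r-1}\sum_{i=0}^{p-1}\binom{r-1}i\Big(-\frac1b\Big)^i.$$

Compare Owen (1997b) and Loh (2003). As $r\le b$, the terms in the last sum alternate and decrease in size. The sum therefore lies in $[1/b,1]$, and $1/b\le\Gamma_l\le e$.

Let $h$ be orthonormal for $Q$. Put $w=n^{-1}\sum_{|l|>m}\Gamma_lh_l$ and $f_{\mathrm B}=\sum_{|l|>m}f_l$. Then

$$Q(h,f)=\int wf\,dx,\qquad W:=\int\|w\|^2dx\le\frac{eJ}n,\qquad\int f_{\mathrm B}^2\,dx\le bn\,Q(f).\tag{12}$$

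*Anchors and cells.* Put $q=\lceil(\log_bm)/(2s^2)\rceil$. For each $l$ with $|l|>m$, choose $k\le l$ with $|k|=m+1$. Assign to $l$ the anchor $a$ with $a_j=q\lfloor k_j/q\rfloor$. Then $|a|$ is a multiple of $q$ in $(m+1-sq,\,m+1]$, so the number of anchors is at most

$$M=s\big(1+(m+1)/q\big)^{s-1}=O\big((m/\log m)^{s-1}\big).$$

Let $w^{(a)}$ and $f^{(a)}$ be the sums of the components assigned to $a$.

Put $a^+=a+(sq,\dots,sq)$, and call the boxes of level $a^+$ *cells*. A box of level $a^-$ contains at most $b^{s^2q+s}=O(\sqrt m)$ cells. Let $\phi_a$ be the sum of the $f_l$ with $l\ge a$ and $l\not\le a^+$. All these levels have $|l|>m$, and so $\int\phi_a^2\,dx\le\int f_{\mathrm B}^2\,dx$.

*The probe.* For a set $\mathcal A$ write $W_{\mathcal A}=\int_{\mathcal A}\|w^{(a)}\|^2dx$, suppressing $a$. Choose an anchor $a$ and a box $\mathcal B$ of level $a^-$ with probability $W_{\mathcal B}/W$. Draw one point $y$ uniformly from $\mathcal B$, and define

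$$F(x)=\sum_{v\subseteq u(a)}(-1)^{|v|}f(y^v{:}x^{-v}),\qquad x\in\mathcal B.$$

By (F2) and then (F3),

$$\int_{\mathcal B}w^{(a)}F\,dx=\int_{\mathcal B}w^{(a)}f\,dx=\int_{\mathcal B}w^{(a)}f^{(a)}dx.\tag{13}$$

In a cell $\mathcal C\subseteq\mathcal B$ with $W_{\mathcal C}>0$, draw $x$ from the density $\pi=\|w^{(a)}\|^2/W_{\mathcal C}$. Independently draw $x'$ uniformly from $\mathcal C$, and put

$$Z=\frac{w^{(a)}(x)}{\pi(x)}\big(F(x)-F(x')\big)+F(x')\int_{\mathcal C}w^{(a)}.$$

Its mean is $\int_{\mathcal C}w^{(a)}F\,dx$. Let $\bar Z_{\mathcal C}$ be the average of $\lceil MW_{\mathcal C}/W_{\mathcal B}\rceil$ independent copies of $Z$, sampled independently in different cells. The probe is

$$Y(f)=\frac W{W_{\mathcal B}}\sum_{\mathcal C}\bar Z_{\mathcal C}.$$

By (12) and (13), its mean is $Q(h,f)$. Its size is at most $2^{s+1}(M+b^{s^2q+s})=O((m/\log m)^{s-1})$.

*The noise.* Let $\tilde F$ be $F$ minus its mean in each cell. Up to an additive constant, $Z$ equals

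$$\frac{w^{(a)}(x)}{\pi(x)}\tilde F(x)-\Big(\frac{w^{(a)}(x)}{\pi(x)}-\int_{\mathcal C}w^{(a)}\Big)\tilde F(x').$$

These two terms are uncorrelated, and each has mean squared norm at most $W_{\mathcal C}\int_{\mathcal C}\tilde F^2dx$. Given $a$, $\mathcal B$ and $y$, the total variance of the vector $\sum_{\mathcal C}\bar Z_{\mathcal C}$ is therefore at most $(2W_{\mathcal B}/M)\int_{\mathcal B}\tilde F^2dx$.

By (F1), the part $f-P_af$ contributes nothing to $F$. The levels between $a$ and $a^+$ contribute a function that is constant on cells. Hence $\int_{\mathcal B}\tilde F^2dx$ is at most the integrated square of the mixed difference of $\phi_a$ alone. By (F2), the terms of that difference are orthogonal as functions of $(x,y)$. Averaging over $y$ gives

$$E_y\int_{\mathcal B}\tilde F^2dx\le2^s\int_{\mathcal B}\phi_a^2\,dx.$$

Finally we apply the Cauchy–Schwarz inequality to (13) and obtain

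$$E\|Y(f)\|^2\le W\sum_{a,\mathcal B}\int_{\mathcal B}\Big((f^{(a)})^2+\frac{2^{s+1}}M\phi_a^2\Big)dx\le(1+2^{s+1})\,W\int f_{\mathrm B}^2\,dx.$$

By (12), the probe has noise $eb(1+2^{s+1})$. Lemma 1 completes the proof. □

## 6. A LOWER BOUND

We now allow any procedure for producing $\hat\beta$. It may be randomized and nonlinear, and it may choose each point after seeing the earlier values of $f$.

THEOREM 3. *Fix $b$, $t$, $s\ge2$ and $0<\delta<1$. There are $c>0$ and $m_0$ with the following property. For every scrambled $(t,m,s)$ net with $m\ge m_0$ and every $1\le J\le n^{1-\delta}$, there is a family of at most $J$ bounded controls for which any $\varepsilon$-optimal procedure with $1/\log n\le\varepsilon\le1$, using at most $N$ evaluations, has*

$$N\ge c\,\frac J\varepsilon\,\frac{(\log n)^{s-1}}{(\log\log n)^{2(s-1)}}.\tag{14}$$

*If $J\ge(\log n)^{s-1}$, then*

$$N\ge c\,\frac J\varepsilon\left(\frac{\log n}{\log\log n}\right)^{s-1}.\tag{15}$$

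*For $t=0$, both bounds hold even if the values of $f$ on one $(0,m,s)$ net are supplied free of charge.*

The last statement shows that no use of internal replicates alone can satisfy (3) for these nets and controls.

The reason for the bound is that, on any small set of points, most fine Haar functions nearly coincide with members of $\mathcal G$. Define $\rho$ on the digits by $\rho(0)=1$, $\rho(1)=-1$ and $\rho=0$ otherwise. For a level $l$ with positive entries, let $r_l(x)=\prod_j\rho_j$, where $\rho_j$ is $\rho$ applied to digit $l_j$ of $x^j$. This function lies at level $l$, and $\int r_l^2\,dx=(2/b)^s$. A *strip* is a box of level $(p,0,\dots,0)$.

The next proof uses the heavy path decomposition of a tree (Sleator and Tarjan, 1983).

LEMMA 3. *Let $p\ge0$ and $q\ge1$. Let $\mathcal L$ be a set of levels with $|l|=m-t+q$, $l_1\ge p+q$ and all $l_j\ge q$. Let $\mathcal S$ be a set of at most $\bar N$ points in a strip $\Sigma$. Then for $l\in\mathcal L$ we can write*

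$$\mathbb 1_\Sigma r_l=g_l+\psi_l,\qquad g_l\in\mathcal G,$$

*where $g_l$ and $\psi_l$ vanish outside $\Sigma$ and are bounded by $2^s$, and each $x\in\mathcal S$ has $\psi_l(x)\ne0$ for at most $\Lambda=(q\log_2(\bar N+2))^{s-1}$ levels $l$.*

PROOF. Fix a coordinate $j$. Among the $b$ children of each $b$-ary interval, choose one that contains the $j$th coordinates of the most points of $\mathcal S$. Call it heavy, and call the others light. A light child holds at most half of the points in its parent. So the digits of $x^j$, for $x\in\mathcal S$, enter a light child at most $\log_2(\bar N+2)$ times.

Given $l$, keep the first $l_j-q$ digits of $x^j$ and then follow heavy children. Let $\tilde\rho_j$ be $\rho$ applied to digit $l_j$ of the result. Put

$$\psi_l=\mathbb 1_\Sigma\prod_{j=1}^s(\rho_j-\tilde\rho_j).$$

On expanding the product, $g_l=\mathbb 1_\Sigma r_l-\psi_l$ is a sum of $2^s-1$ terms bounded by 1. Each term is constant on the boxes of some level $l-qe_v$ with $v\ne\emptyset$. Since $|l-qe_v|\le m-t$, we have $g_l\in\mathcal G$.

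If $\psi_l(x)\ne0$, then for every $j$ the digits of $x^j$ enter a light child at some position in $(l_j-q,l_j]$. For $x\in\mathcal S$, this leaves at most $q\log_2(\bar N+2)$ choices for each $l_j$. The first $s-1$ entries of $l$ determine the last one. □

PROOF OF THEOREM 3. The positive constants $c$ and $C$ below depend only on $b$, $t$, $s$ and $\delta$, and $m$ is taken to be large.

*Levels with large gain.* Put $p_0=\lfloor(1-\delta)m\rfloor$. At least $cm^{s-1}$ levels $k$ have $|k|=m+1$, $k_1\ge p_0+2t+1$ and all $k_j\ge2t+1$. For such a $k$, let $\zeta$ take independent $N(0,1)$ values on the boxes of level $k$. Then

$$E\,Q(\zeta)=E\,\hat I(\zeta)^2-E\,I(\zeta)^2\ge\frac1n-\frac1{bn}\ge\frac1{2n}.$$

Because $E\int\zeta^2dx=1$, equation (4) gives a nonzero $l\le k$ with $\Gamma_l\ge1/2$. This level must have $|l|>m-t$, so $k_j-t\le l_j\le k_j$. Each $l$ thus arises from at most $(t+1)^s$ levels $k$, and $|l|$ takes at most $t+1$ values.

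We may therefore choose $q\in\{1,\dots,t+1\}$ and a set $\mathcal L$ of $K$ levels, where $cm^{s-1}\le K\le(\log n)^{s-1}$, such that every $l\in\mathcal L$ has

$$\Gamma_l\ge1/2,\qquad|l|=m-t+q,\qquad l_1\ge p_0+q,\qquad\min_jl_j\ge q.$$

*The controls.* Put $D=\min(J,K)$, $\nu=\lfloor K/D\rfloor$ and $p=\lfloor\log_b(J/D)\rfloor$. Then $p\le p_0$, $\nu D\ge K/2$ and $J/b<Db^p\le J$. Choose $D$ disjoint groups $\mathcal L_1,\dots,\mathcal L_D\subseteq\mathcal L$, each containing $\nu$ levels. For each of the $b^p$ strips and each group, take the control

$$h_{\Sigma,i}=\mathbb 1_\Sigma\sum_{l\in\mathcal L_i}r_l.$$

By (4), for every coefficient vector $\gamma$,

$$Q(\gamma^Th)\ge\frac{\nu(2/b)^s}{2nb^p}\|\gamma\|^2.\tag{16}$$

*A random integrand.* Let $f=\gamma^Th+g+\xi$. The pair $(\gamma,g)\in\mathbb R^{Db^p}\times\mathcal G$ is centered Gaussian, with precision form $\tau^{-2}(\|\gamma\|^2+\int g^2dx)$ and $\tau^2=1+4^{s+1}\nu^2$. Independently, $\xi$ takes independent $N(0,1)$ values on the boxes of level $(L,\dots,L)$, where $L\ge m+1$. All three parts of $f$ are constant on these fine boxes.

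A fine box holds at most $b^t$ points of the net. Hence $E\,\sigma^2_{\mathrm{opt}}(f)\le E\,Q(\xi)\le b^t/n$.

The optimal coefficient for $f$ is $\gamma+\beta(\xi)$, where $\beta(\xi)$ is the optimal coefficient for $\xi$. Each component of $\beta(\xi)$ is the integral of $\xi$ against a fixed function in $L^2$, so its variance tends to zero as $L\to\infty$. Choose $L$ so that $E\,Q(\beta(\xi)^Th)\le\varepsilon/n$.

By (3) and the Pythagorean identity for $Q$, we have $E\,Q((\hat\beta-\gamma-\beta(\xi))^Th)\le\varepsilon b^t/n$. Consequently

$$E\,Q\big((\hat\beta-\gamma)^Th\big)\le4\varepsilon b^t/n.\tag{17}$$

*The posterior distribution.* A second evaluation in the same fine box gives no information, so we keep one observed point from each visited fine box. Adaptive choice of points does not change the form of the likelihood. Given the observations and the procedure's own random numbers, $(\gamma,g)$ is therefore Gaussian with precision form

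$$\mathcal P(\gamma,g)=\tau^{-2}\Big(\|\gamma\|^2+\int g^2dx\Big)+\sum_{x\text{ observed}}\big(\gamma^Th(x)+g(x)\big)^2.$$

Let $\mathcal S$ be the set of observed points, with one exception. If $t=0$ and the values on a net are free, omit each net point that is the only observed point in its box of level $(m,0,\dots,0)$. In either case $|\mathcal S|\le2N$. At least half of the strips then contain at most $\bar N=4Nb^{-p}$ points of $\mathcal S$.

Fix such a strip $\Sigma$, apply Lemma 3 to $\mathcal S\cap\Sigma$, and put $g^*_i=\sum_{l\in\mathcal L_i}g_l$. At each omitted net point, make $g_i^*$ equal to $h_{\Sigma,i}$ by adding a multiple of the indicator of that point's box of level $(m,0,\dots,0)$. This leaves $g_i^*$ in $\mathcal G$ and unchanged on $\mathcal S$, with $|g_i^*|\le2^{s+1}\nu$.

Evaluate $\mathcal P$ at the pair consisting of the unit vector for $(\Sigma,i)$ and the function $-g_i^*$. The value is at most $1+F_i$, where

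$$F_i=\sum_{x\in\mathcal S\cap\Sigma}\Big(\sum_{l\in\mathcal L_i}\psi_l(x)\Big)^2.$$

By the Cauchy–Schwarz inequality, the posterior variance of $\gamma_{\Sigma,i}$ is at least $1/(1+F_i)$.

*Summing the variances.* At a given $x\in\mathcal S\cap\Sigma$, at most $\Lambda$ of the $\psi_l(x)$ are nonzero, and at most $\min(\nu,\Lambda)$ of those belong to any one group. Therefore

$$\sum_{i=1}^DF_i\le4^s\bar N\Lambda\min(\nu,\Lambda).$$

The inequality between harmonic and arithmetic means now gives

$$E\|\hat\beta-\gamma\|^2\ge\frac{b^p}2\cdot\frac{D^2}{D+4^s\bar N\Lambda\min(\nu,\Lambda)}.$$

Combining this with (16), (17) and $\nu D\ge K/2$ yields $KD\le C\varepsilon\big(D+\bar N\Lambda\min(\nu,\Lambda)\big)$. Since $\varepsilon\le1$ and $K\ge2C$ for large $m$,

$$\bar N\Lambda\min(\nu,\Lambda)\ge\frac{KD}{2C\varepsilon}.\tag{18}$$

Recall that $N=b^p\bar N/4$ and $Db^p>J/b$. If $\bar N\ge KD/\varepsilon$, then both conclusions are immediate. Otherwise $\bar N<K^2\log n$, so that $\Lambda=O((\log\log n)^{s-1})$, and (18) gives (14). When $J\ge(\log n)^{s-1}$ we have $\nu=1$, and (18) gives (15). □

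## 7. SHIFTED RULES

Full replication, combined with Lemma 1, attains (3) for every RQMC rule. For rules randomized only by a shift, its dependence on $J$ and $n$ cannot be improved.

THEOREM 4. (a) *For any $n$ point RQMC rule, any $J$ controls and $0<\varepsilon\le1$, there is an $\varepsilon$-optimal linear rule of size at most $512\,Jn/\varepsilon$.*

(b) *Consider an $n$ point lattice rule with a uniform shift modulo 1, or a digital net in a prime base, with $n$ distinct points of finite precision and a uniform digital shift. For every $J$ there are $J$ indicator controls for which any procedure satisfying (3), with any finite $\varepsilon$, needs at least $Jn$ evaluations in the worst case. The same is true of any estimate of $I$ whose mean square error is at most a fixed multiple of $\sigma^2_{\mathrm{opt}}(f)$ for all $f$.*

PROOF. (a) Let $\hat I$ and $\hat I'$ be independent replicates. Apply Lemma 2 with $\ell=(\hat I-\hat I')/\sqrt2$ and $z=\ell(h)$. This gives a probe with size $2n$ and noise 1, and Lemma 1 applies.

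(b) The unshifted points form a group under the addition used for the shift. Take a grid of congruent cubes that this group permutes in orbits of size $n$, and make it fine enough to have at least $J+1$ orbits. The shifted rule puts one point in each cube of a uniformly chosen orbit.

Let $h_j$ be the indicator of the $j$th orbit. Let $f$ take independent $N(0,1)$ values on the $Jn$ cubes of the first $J$ orbits and be zero elsewhere. Then $Q(f-\beta^Th)=0$ exactly when each $\beta_j$ is the mean of $f$ over orbit $j$. Thus $\sigma^2_{\mathrm{opt}}(f)=0$, and the procedure must return these means, or $I(f)$, without error.

Fewer than $Jn$ evaluations leave some cube unvisited. Given the observations, both $I(f)$ and one of the orbit means then have continuous distributions. The procedure is therefore wrong with probability 1. □

## 8. CONCLUSIONS

For scrambled nets in a fixed dimension, there is asymptotically no trade-off between the size of the net and the quality of the control variate coefficient. A single net and a small separate sample give an unbiased estimate with nearly the optimal variance, for every square integrable integrand. For $t=0$ and $b\ge s\ge2$, Theorems 2 and 3 determine the worst case size of that sample up to a constant, over the ranges of $J$ and $\varepsilon$ in Table 1.

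The choice of randomization matters greatly. For one and the same digital net, each control can cost $n$ evaluations under a digital shift, but costs at most a power of $\log n$ under scrambling.

These results concern evaluation counts. The constants are large and grow exponentially with $d$ or $s$, the weights can be negative, and sampling a probe requires calculations with the Haar components of the controls. The lower bounds use rough integrands, and smooth ones may need fewer evaluations.

Two questions remain. For $t>0$, and for $J<(\log n)^{s-1}$, our upper and lower bounds differ by powers of $\log\log n$. Also, Theorem 3 applies to finding the coefficient, which an integration rule need not do. We do not know whether a rule with $O(n)$ nodes can always attain a constant multiple of $\sigma^2_{\mathrm{opt}}(f)$ with as many as $n$ controls.
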